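# SHARP SYMPLECTIC DUALITY AND STEP SIZES FOR SHERMAN'S AREA-CONVEXITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two goals. (1) We prove a sharp correspondence between area convexity of a closed convex function in finite dimensions and a bound on the frequencies of its conjugate Hamiltonian. No differentiability is assumed, and the constant $1/(3\sqrt3)$ of Sherman and Sun is replaced by the optimal constant $0.3085\ldots$. (2) We study self-dual bilinear saddle point problems on compact convex sets, with regularizers satisfying Sherman's second-order condition. We determine exactly which step sizes guarantee that dual extrapolation never increases the energy, and we give a method using one exact oracle call per step. We also show that ordinary dual extrapolation and mirror prox, with any fixed step size, can have error $\Omega(T^{-1/2})$ after $T$ steps in dimension $O(T)$.

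**Contents**

1. Introduction
2. Convexity on ellipses and triangles
3. Area convexity and the symplectic conjugate
4. Step sizes for dual extrapolation

## 1. Introduction

Sherman [12] showed that an area-convex regularizer suffices to solve bilinear saddle point problems at the rate $O(1/T)$. He also proved that the second-order condition $d^2\phi\succeq i\lambda J$ implies area convexity with constant $\lambda/(3\sqrt3)$. Sun [13] interpreted the algorithm as a discretized Hamiltonian system whose Hamiltonian is the symplectic conjugate of the regularizer. The conjugate correspondence [13, Theorem 3.31] relates area convexity to local Lipschitz continuity of the Hamiltonian field. It assumes twice differentiability and invertibility, and it inherits Sherman's constant. Our first goal is to find the sharp and general form of this correspondence. Our second goal is to use it to explain the step sizes in the algorithm.

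In Section 2, we write Sherman's condition without derivatives and identify its extremal function on a triangle. Sherman's proof uses a subharmonic comparison on a triangle. We follow the same plan with the Monge–Ampère equation, whose solution is known from the theory of lozenge tilings.

In Section 3, we prove the main result, Theorem 3.5. For every closed proper convex function in finite dimensions, Sherman's condition is equivalent, with no loss in the constant, to a frequency bound on the conjugate. We then compare this bound with area convexity and obtain the optimal constant in both directions. Frequency has to replace the Lipschitz constant here, as Remark 3.4 shows.

In Section 4, we turn to bounded regularizers on compact domains that satisfy Sherman's condition. Consider dual extrapolation with an exact oracle, extrapolation step $a$ and update step $b$. We show that the energy is nonincreasing on all instances if and only if $b<a$ and $b\le\lambda h(b/a)/\pi$, where $h$ is the binary entropy. Thus Sherman's ratio $a=2b$ is the one that maximizes $h$. The resulting step is about $2.29$ times the step obtained by combining Sherman's criterion with the analyses in [12, 6, 13]. We then give a one-call method, which lowers the leading constant in the number of exact oracle calls even when only area convexity is assumed. These two gains are constant factors.

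We close Section 4 with a separation in the order of convergence. Cohen, Sidford and Tian [2] asked whether modifications such as Sherman's are necessary. They showed that unmodified mirror prox works for the box-simplex regularizer, and left open whether Sherman's analysis is more widely applicable [2, footnote 4]. We show that it is. For every fixed step size and every $T$, there is an area-convex self-dual instance of dimension $O(T)$, with range bounded independently of $T$, on which the unmodified methods have error $\Omega(T^{-1/2})$.

## 2. Convexity on ellipses and triangles

2.1. **Curved functions.** Throughout, $V=\mathbb R^n$, the map $J:V\to V^*$ is linear and alternating, and $\omega(u,v)=\langle Ju,v\rangle$. We do not assume that $J$ is invertible. The function $\phi:V\to(-\infty,\infty]$ is closed, proper and convex. Its domain is $C$, with relative interior $\operatorname{ri}C$, and its Fenchel conjugate is $\phi^*$. We write $\mathbb E$ for the average over an angle $\sigma\in[0,2\pi]$. Logarithms are natural.

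**Definition 2.1.** For $\lambda>0$, we call $\phi$ *$\lambda$-curved* with respect to $\omega$ if for all $x,u,v\in V$,

$$\mathbb E\,\phi(x+u\cos\sigma+v\sin\sigma)\ge\phi(x)+\frac\lambda2|\omega(u,v)|.\tag{2.2}$$

Following [12], with the normalization of [13], we call $\phi$ *$\eta$-area-convex* if for all $x,y,z\in C$,

$$\phi(x)+\phi(y)+\phi(z)-3\phi\Big(\frac{x+y+z}3\Big)\ge\eta\,|\omega(y-x,z-x)|.\tag{2.3}$$

**Lemma 2.4.**

*(a) It suffices to check (2.2) on ellipses contained in $\operatorname{ri}C$.*

*(b) If $\phi$ is twice differentiable on $\operatorname{ri}C$, then it is $\lambda$-curved if and only if*
$$d^2\phi(u,u)+d^2\phi(v,v)\ge2\lambda|\omega(u,v)|$$
*there, for all $u,v$ parallel to $C$. This is Sherman's condition $d^2\phi\succeq i\lambda J$.*

*(c) An $\eta$-area-convex function is $\sqrt3\eta$-curved.*

*Proof.* (a) Suppose (2.2) fails. Its left side is then finite, so the ellipse lies in $\overline C$, and $\phi(x)$ is finite by Jensen's inequality. Fix $c\in\operatorname{ri}C$ and apply the map $z\mapsto(1-\delta)z+\delta c$. The new ellipse lies in $\operatorname{ri}C$, and its average is at most $(1-\delta)$ times the old average plus $\delta\phi(c)$. By lower semicontinuity at $x$, (2.2) still fails for small $\delta>0$.

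(b) Necessity follows by Taylor expansion on small ellipses. Conversely, the condition makes $\phi(x+w_1u+w_2v)-\frac\lambda2|\omega(u,v)||w|^2$ subharmonic in $w$, which gives (2.2).

(c) The points of the ellipse at angles $\sigma$ and $\sigma\pm2\pi/3$ have centroid $x$. For these points the right side of (2.3) equals $\eta\frac{3\sqrt3}2|\omega(u,v)|$. Average over $\sigma$ and divide by $3$. □

We will also use two immediate consequences of (2.2). First, being $\lambda$-curved is preserved when the function and the form are pulled back by an affine map. Second, if $\phi_j$ is $\lambda$-curved for $\omega_j$ and $c_j>0$, then a proper sum $\sum c_j\phi_j$ is $\lambda$-curved for $\sum c_j\omega_j$. In particular, adding a convex function preserves the property.

The next lemma passes from ellipses to loops. It uses the classical method of proving conjugate function inequalities with subharmonic functions, as in [10]. For a loop $\gamma$, its conjugate function $\tilde\gamma$ is defined by $\cos k\sigma\mapsto\sin k\sigma$ and $\sin k\sigma\mapsto-\cos k\sigma$ for $k\ge1$, with constants sent to $0$. This operation is a contraction on $L^2$.

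**Lemma 2.5.** *If $\phi$ is $\lambda$-curved and $\gamma$ is a continuous loop with $\phi\circ\gamma\le K<\infty$, then*
$$\inf\phi\le K+\frac\lambda2\mathbb E\,\omega(\gamma,\tilde\gamma).$$

*Proof.* Let $V_0$ be the direction space of $C$. On $\operatorname{ri}C+iV_0$, define the continuous function
$$\Theta(x+iy)=\phi(x)+\frac\lambda2\omega(x,y).$$
Its average over the circle $x+iy+e^{i\sigma}(u-iv)$ is
$$\mathbb E\,\phi(x+u\cos\sigma+v\sin\sigma)+\frac\lambda2\big(\omega(x,y)-\omega(u,v)\big)\ge\Theta(x+iy).$$
Hence $\Theta$ is plurisubharmonic, so its composition with a holomorphic map of one variable is subharmonic [5, Section 2.6].

Suppose first that $\gamma$ is a trigonometric polynomial with values in $\operatorname{ri}C$. Then $\gamma+i\tilde\gamma$ is the boundary value of a polynomial $G$ with $\operatorname{Im}G(0)=0$. By the Poisson formula, $G$ maps the closed unit disc into $\operatorname{ri}C+iV_0$. The sub-mean inequality for $\Theta\circ G$ at $0$ proves the claim.

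In general, the Fejér means $\gamma_m$ of $\gamma$ lie in the closed convex set $\{\phi\le K\}$. Apply the first case to $(1-\delta)\gamma_m+\delta c$, where $c\in\operatorname{ri}C$, with the bound $(1-\delta)K+\delta\phi(c)$. Then let $m\to\infty$ and $\delta\to0$. □

2.2. **The extremal function on a triangle.** Let $\Delta$ be the set of nonnegative $t=(t_0,t_1,t_2)$ with sum $1$. We use $(t_1,t_2)$ as coordinates on $\Delta$. Define

$$\Lambda(t)=\frac1{\pi^2}\sum_{j=0}^2\operatorname{Lob}(\pi t_j),\qquad \operatorname{Lob}(x)=-\int_0^x\log|2\sin y|\,dy.\tag{2.6}$$

Here $\operatorname{Lob}$ is the Lobachevsky function, which is odd and $\pi$-periodic [8]. Up to a factor, $\Lambda$ is the entropy of lozenge tilings [3], and its Monge–Ampère equation appears in [7]. We include the short verification. For $\theta\in[0,1]$ and $\tau\in(0,1]$, put
$$h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta),\qquad h_\tau(\theta)=\frac\pi\tau\Lambda\big(1-\tau,\tau\theta,\tau(1-\theta)\big).$$

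**Lemma 2.7.**

*(a) $\Lambda$ is continuous and concave, vanishes on $\partial\Delta$, and satisfies $\det(-d^2\Lambda)=1$ inside $\Delta$. The function $-\Lambda$, with domain $\Delta$, is $1$-curved for $dt_1\wedge dt_2$.*

*(b) As $\tau\downarrow0$, $h_\tau(\theta)$ increases to $h(\theta)$.*

*(c) If $e^{-\pi q}+e^{-\pi r}\le1$, then $\Lambda(t)\le qt_1+rt_2$. If the hypothesis is strict, so is the conclusion for $t\ne(1,0,0)$.*

*Proof.* (a) The boundary values follow from $\operatorname{Lob}(\pi-x)=-\operatorname{Lob}(x)$. With $c_j=\cot\pi t_j$, we have
$$-d^2\Lambda=\begin{pmatrix}c_0+c_1&c_0\\c_0&c_0+c_2\end{pmatrix}.$$
The angles $\pi t_j$ sum to $\pi$, so the diagonal is positive and the determinant is $c_0c_1+c_1c_2+c_2c_0=1$. A positive form $Q$ of determinant $1$ satisfies $Q(u,u)+Q(v,v)\ge2|\det(u,v)|$. Lemma 2.4(b) now applies.

(b) Monotonicity follows from concavity and $\Lambda(1,0,0)=0$. The limit follows from $\operatorname{Lob}(\pi-\pi\tau)=-\operatorname{Lob}(\pi\tau)$ and $\operatorname{Lob}(x)=x-x\log(2x)+O(x^3)$.

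(c) Combine $h_\tau\le h$ with Gibbs' inequality
$$h(\theta)\le\pi\theta q+\pi(1-\theta)r+\log(e^{-\pi q}+e^{-\pi r}).\qquad\square$$

By symmetry, (c) gives the following bounds for any $j\ne k$ and $0<\epsilon\le1$:

$$\Lambda(t)\le\frac{t_j+t_k}4,\qquad \Lambda(t)\le\epsilon t_j+t_k\log\frac2\epsilon.\tag{2.8}$$

Indeed, $2e^{-\pi/4}<1$ and $e^{-\epsilon}+\epsilon/2\le1$. We can now compare any curved function with $\Lambda$.

**Proposition 2.9.** *Let $\phi$ be $\lambda$-curved, let $x_0,x_1,x_2\in C$, and put $A=|\omega(x_1-x_0,x_2-x_0)|$. For every $t\in\Delta$,*

$$\phi\Big(\sum t_jx_j\Big)\le\sum t_j\phi(x_j)-\lambda A\Lambda(t).\tag{2.10}$$

*Proof.* We may assume $A>0$. Fix $0<\lambda'<\lambda$ and set
$$f(t)=\phi\Big(\sum t_jx_j\Big)-\sum t_j\phi(x_j)+\lambda'A\Lambda(t).$$
This function is continuous inside $\Delta$. By convexity it is at most $\lambda'A\Lambda$, which tends to $0$ at the boundary. So if $f$ is positive somewhere, it attains its maximum at an interior point $t^*$.

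Choose $e_1,e_2$ orthonormal for $-d^2\Lambda(t^*)$. By Lemma 2.7(a), $|\det(e_1,e_2)|=1$, so the corresponding directions $u,v\in V$ satisfy $|\omega(u,v)|=A$. By (2.2) and Taylor expansion of $\Lambda$,
$$\mathbb Ef(t^*+re_1\cos\sigma+re_2\sin\sigma)-f(t^*)\ge\tfrac12(\lambda-\lambda')Ar^2+o(r^2).$$
This contradicts maximality. Hence $f\le0$, and we let $\lambda'\uparrow\lambda$. □

## 3. Area convexity and the symplectic conjugate

3.1. **Frequencies of the Hamiltonian.** The Hamiltonian of [13] is the symplectic conjugate
$$\phi^{*\omega}(y)=\sup_x\{\omega(y,x)-\phi(x)\}=\phi^*(Jy).$$
The same transform appears in mechanics as the symplectic polar [1]. When $\phi^*$ is differentiable, the Hamiltonian field is $\Phi^\omega(y)=\nabla\phi^*(Jy)$. We measure the smoothness of the Hamiltonian by the harmonic oscillators that touch it from below.

**Definition 3.1.** The conjugate of $\phi$ has *frequency at most $L$* if $|\omega(u,v)|\le L$ whenever $s\in\operatorname{dom}\phi^*$ and $x,u,v\in V$ satisfy

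$$\phi^*(s+\xi)\ge\phi^*(s)+\langle\xi,x\rangle+\tfrac12\big(\langle\xi,u\rangle^2+\langle\xi,v\rangle^2\big)+o(|\xi|^2)\quad\text{as }\xi\to0.\tag{3.2}$$

For invertible $J$, the substitutions $s=Jy$ and $\xi=Jk$ make this a property of $\phi^{*\omega}$. The quadratic term becomes $\frac12(\omega(k,u)^2+\omega(k,v)^2)$. Its Hamiltonian field sends $u$ to $\omega(u,v)v$ and $v$ to $-\omega(u,v)u$, so it is an oscillator of angular frequency $|\omega(u,v)|$.

**Lemma 3.3.** *Suppose $\phi^*$ is finite and twice differentiable, and $J$ is invertible. The frequency is at most $L$ if and only if $d\Phi^\omega$ has spectral radius at most $L$ everywhere. In particular, this holds if $\Phi^\omega$ is locally $L$-Lipschitz in some norm.*

*Proof.* Write $d^2\phi^*(s)=BB^T$. Condition (3.2) says that $x=\nabla\phi^*(s)$ and $uu^T+vv^T\preceq BB^T$. The latter means that the matrix $(u\ v)$ equals $BK$ for a Euclidean contraction $K$.

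The skew matrix $B^TJB$, viewed as a bilinear form, attains its norm on an orthonormal pair unless it is zero. So the largest possible value of $|\omega(u,v)|$ is $\|B^TJB\|$. This equals the spectral radius of $B^TJB$, and hence that of $BB^TJ=d\Phi^\omega(J^{-1}s)$. Finally, the spectral radius is bounded by every operator norm. □

**Remark 3.4.** Theorem 3.31(a) of [13] states that $1/\sqrt3$-area convexity makes $\Phi^\omega$ locally $(1+\epsilon)$-Lipschitz. This cannot hold in a Euclidean norm fixed in advance. For the standard form on $\mathbb R^2$, the function $\frac12|z|^2$ is $1/\sqrt3$-area-convex, by Weitzenböck's inequality: the sum of the squared sides of a triangle is at least $4\sqrt3$ times its area. An area-preserving change of variables shows the same for $\frac12(Kz_1^2+z_2^2/K)$. For $K\ge1$, its field has Lipschitz constant $K$, although its frequency is exactly $1$.

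3.2. **The sharp conjugate correspondence.** Define
$$\kappa=3\Lambda\big(\tfrac13,\tfrac13,\tfrac13\big)=\frac9{\pi^2}\operatorname{Lob}\Big(\frac\pi3\Big)=0.3085\ldots$$

**Theorem 3.5.** *Let $\phi$ be any closed proper convex function on $V$, let $J$ be any alternating operator, and let $L,\eta>0$.*

*(a) The conjugate has frequency at most $L$ if and only if $\phi$ is $1/L$-curved.*

*(b) If $\phi$ is $\eta$-area-convex, the conjugate has frequency at most $1/(\sqrt3\eta)$.*

*(c) If the conjugate has frequency at most $L$, then $\phi$ is $\kappa/L$-area-convex.*

*Neither $\sqrt3$ nor $\kappa$ can be increased, even for the standard form on $\mathbb R^2$ and functions smooth inside their domains.*

*Proof.* (a) Put $\lambda=1/L$. First suppose that $\phi$ is $\lambda$-curved and that (3.2) holds. By convexity, $x\in\partial\phi^*(s)$. Replacing $\phi$ by $\phi(x+\cdot)-\phi(x)-\langle s,\cdot\rangle$, we may assume that $x=0$ and $s=0$, and that $\phi,\phi^*$ are nonnegative and vanish at $0$. Exchanging $u,v$ if necessary, assume $\omega(u,v)\ge0$.

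Fix $0<\epsilon\le1$. There is $R>0$ such that
$$\phi^*(\xi)+\frac\epsilon2|\xi|^2\ge\tfrac12\big(\langle\xi,u\rangle^2+\langle\xi,v\rangle^2\big)\quad\text{for }|\xi|\le R.$$
Let $w(\sigma)=r(u\cos\sigma+v\sin\sigma)$, with $r>0$ so small that $|w|\le\epsilon R/2$. Fenchel duality gives
$$\min_z\Big\{\phi(z)+\frac{|z-w|^2}{2\epsilon}\Big\}=\sup_\xi\Big\{\langle\xi,w\rangle-\phi^*(\xi)-\frac\epsilon2|\xi|^2\Big\}\le\frac{r^2}2.$$
For the last inequality, use the preceding bound and Cauchy–Schwarz when $|\xi|\le R$. When $|\xi|>R$, the expression in braces is nonpositive.

Let $\gamma(\sigma)$ be the minimizer on the left. This loop is continuous because proximal maps are nonexpansive. It satisfies $\phi\circ\gamma\le r^2/2$ and $|\gamma-w|\le r\sqrt\epsilon$. Since conjugation contracts $L^2$,
$$\mathbb E\,\omega(\gamma,\tilde\gamma)=\mathbb E\,\omega(w,\tilde w)+O(r^2\sqrt\epsilon)=-r^2\omega(u,v)+O(r^2\sqrt\epsilon),$$
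with constants depending only on $J,u,v$. Lemma 2.5 yields $\lambda\omega(u,v)\le1+O(\sqrt\epsilon)$. Letting $\epsilon\to0$ proves the frequency bound.

Conversely, suppose $\phi$ is not $\lambda$-curved. By Lemma 2.4(a), (2.2) fails on an ellipse in $\operatorname{ri}C$. Jensen's inequality forces $\omega(u,v)\ne0$. The function $\psi(w)=\phi(x+w_1u+w_2v)$ is continuous on the closed unit disc. Let $P$ be the harmonic extension of its boundary values. Choose $0<m<\lambda|\omega(u,v)|$ with $\psi(0)>P(0)-m/2$, and put
$$g(w)=P(w)+\frac m2(|w|^2-1).$$
Then $\psi-g$ vanishes on the circle and is positive at $0$, so it has an interior maximum $w^*$.

Let $x'\in\operatorname{ri}C$ be the point corresponding to $w^*$, and take $s\in\partial\phi(x')$. For small $w$,
$$\langle s,w_1u+w_2v\rangle\le\psi(w^*+w)-\psi(w^*)\le g(w^*+w)-g(w^*).$$
Thus $\nabla g(w^*)=(\langle s,u\rangle,\langle s,v\rangle)$, and $d^2g(w^*)$ is positive semidefinite with trace $2m$.

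Choose $\epsilon>0$ with $m+\epsilon<\lambda|\omega(u,v)|$. Set $N=d^2g(w^*)+\epsilon I$ and $(u'\ v')=(u\ v)N^{-1/2}$. Since $\sqrt{\det N}\le m+\epsilon$, we have $|\omega(u',v')|>L$. Moreover, for small $p,q\in\mathbb R$,
$$\phi(x'+pu'+qv')\le\phi(x')+\langle s,pu'+qv'\rangle+\tfrac12(p^2+q^2).$$
Insert this point into the supremum defining $\phi^*(s+\xi)$, with $p=\langle\xi,u'\rangle$ and $q=\langle\xi,v'\rangle$. We obtain (3.2) for $x',u',v'$, so the frequency bound fails.

(b) Combine (a) with Lemma 2.4(c).

(c) Combine (a) with Proposition 2.9 at $t=(\frac13,\frac13,\frac13)$.

The function $\frac12|z|^2$ of Remark 3.4 gives equality in (b). The function $-\Lambda$ is $1$-curved, and at the vertices of $\Delta$ it gives equality in (2.3) with $\eta=\kappa$. This proves optimality. □

**Remark 3.6.** By Lemma 2.4(b), $\kappa$ is also the best constant in Sherman's second-order criterion, stated in [13, Lemma 3.27(b)] with the constant $1/(3\sqrt3)=0.1924\ldots$.

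Area convexity uses (2.10) only at the centroid. The algorithm benefits more from its behavior near a vertex. To record this, define the Fenchel–Young gap
$$D_s(z)=\phi(z)+\phi^*(s)-\langle s,z\rangle\ge0.$$

**Corollary 3.7.** *Let $\phi$ be $\lambda$-curved, $s\in\operatorname{dom}\phi^*$, $x,y,z\in C$, and $A=|\omega(y-x,z-x)|$. For $\theta\in[0,1]$ and $\tau\in(0,1]$,*

$$\theta D_s(y)+(1-\theta)D_s(z)\ge\frac\lambda\pi h_\tau(\theta)A-\frac{1-\tau}\tau D_s(x).\tag{3.8}$$

*If $D_s(x)=0$, then*

$$\theta D_s(y)+(1-\theta)D_s(z)\ge\frac\lambda\pi h(\theta)A.\tag{3.9}$$

*Proof.* Apply (2.10) to the nonnegative $\lambda$-curved function $D_s$, with $t=(1-\tau,\tau\theta,\tau(1-\theta))$, and divide by $\tau$. For (3.9), let $\tau\downarrow0$. □

## 4. Step sizes for dual extrapolation

In this section $C$ is compact and $-\rho\le\phi\le0$ on $C$. The self-dual saddle point problem is to minimize
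$$\operatorname{gap}(z)=\max_{z'\in C}\omega(z,z')$$
over $C$. Its value is $0$, and bi-affine saddle point problems reduce to it [13, Section 3.1]. A *$\delta$-oracle* returns a point $\Phi(s)\in C$ with $D_s(\Phi(s))\le\delta$. It is *exact* if $\delta=0$. The bounds on $\phi$ give

$$\phi^*(0)\le\rho,\qquad B\operatorname{gap}(z)\le\phi^*(BJz)\quad\text{for }B>0.\tag{4.1}$$

4.1. **The exact range of energy monotonicity.** For $a,b>0$, start from $s_0=0$ and iterate

$$x_t=\Phi(s_t),\qquad y_t=\Phi(s_t+aJx_t),\qquad s_{t+1}=s_t+bJy_t.\tag{4.2}$$

The output is $\bar y_T=\frac1T\sum_{t<T}y_t$. The *energy* $\phi^*(s_t)$ is the Hamiltonian $\phi^{*\omega}$ evaluated at $b\sum_{j<t}y_j$. Ordinary dual extrapolation, in the form [13, (4.10)], has $a=b$. Sherman's algorithm has $a=2b$.

**Theorem 4.3.** *Fix $\lambda,a,b>0$, put $\theta=b/a$, and consider $\lambda$-curved regularizers.*

*(a) If $\theta<1$ and $b\le\lambda h_\tau(\theta)/\pi$ for some $\tau\in(0,1]$, then with a $\delta$-oracle,*
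$$\phi^*(s_{t+1})\le\phi^*(s_t)+\Big(\theta+\frac{1-\tau}\tau\Big)\delta.$$

*(b) With an exact oracle, the energy is nonincreasing on every instance if and only if*
$$\theta<1\quad\text{and}\quad b\le\frac\lambda\pi h(\theta).$$
*In that case $\operatorname{gap}(\bar y_T)\le\rho/(bT)$. The largest such step is $b=\lambda\log2/\pi$, attained only at $a=2b$.*

*Proof.* Drop the index $t$ and write $p=s+aJx$. For $z\in C$, put
$$A=\omega(y-x,z-x)=\omega(y,z)-\omega(x,z-y).$$
The definition of $D$ gives $a\,\omega(x,z-y)=D_s(z)-D_s(y)-D_p(z)+D_p(y)$. Therefore

$$\begin{aligned}\langle s+bJy,z\rangle-\phi(z)-\phi^*(s)&=b\,\omega(y,z)-D_s(z)\\&=bA-\theta D_s(y)-(1-\theta)D_s(z)-\theta D_p(z)+\theta D_p(y).\end{aligned}\tag{4.4}$$

We have $D_s(x)\le\delta$, $D_p(y)\le\delta$ and $D_p(z)\ge0$. Applying (3.8) and maximizing over $z$ proves (a). Applying (3.9) instead proves sufficiency in (b). The bound on the gap follows from (4.1).

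For necessity, choose $q,r>0$ with $e^{-\pi q/\lambda}+e^{-\pi r/\lambda}<1$. Given $\epsilon>0$, choose $R$ with $e^{-\pi R/\lambda}+e^{-\pi\epsilon/\lambda}<1$. Let $C=\Delta\subset\mathbb R^3$, with vertices $x,y,z$ corresponding to $t_0,t_1,t_2$. Define
$$\omega(x,y)=\frac{q+R}a,\qquad\omega(x,z)=\frac{r+R-\epsilon}a,\qquad\omega(y,z)=1+\omega(x,z-y).$$
Then $\omega(y-x,z-x)=1$, so $\phi(t)=-\lambda\Lambda(t)+qt_1+rt_2$ is $\lambda$-curved. Subtracting a constant would make it nonpositive without affecting what follows.

Lemma 2.7(c) gives $\Phi(0)=x$. At the query $aJx$, the objective $\langle aJx,\cdot\rangle-\phi$ has values $0,R,R-\epsilon$ at $x,y,z$. The same lemma, applied at the vertex $y$, gives $\Phi(aJx)=y$. Consequently
$$\phi^*(s_1)-\phi^*(0)\ge b\,\omega(y,z)-r=b-\theta q-(1-\theta)r-\theta\epsilon.$$
If $\theta<1$, let $(q,r)$ decrease to $-\frac\lambda\pi(\log\theta,\log(1-\theta))$ and let $\epsilon\to0$. The right side tends to $b-\lambda h(\theta)/\pi$, so the energy increases on some instance whenever this number is positive. If $\theta\ge1$, the right side is positive for small $q,\epsilon$ and any admissible $r$. □

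**Remark 4.5.** For an $\eta$-area-convex regularizer, the known step is $b=\eta/2$ [13, Theorem 3.9]. Sherman's criterion turns this into $b=\lambda/(6\sqrt3)\approx0.096\lambda$, whereas Theorem 4.3 allows $b\approx0.221\lambda$. By Lemma 2.7(b), every step strictly below the threshold also tolerates oracle errors. The necessity statement concerns monotonicity of the energy. It does not rule out convergence for other steps.

4.2. **One oracle call per step.** We can extrapolate with the previous oracle answer instead of a new one. This idea is due to Popov [11], and versions with unequal steps appear in [9]. Inequality (3.9) allows us to use it without strong convexity.

**Algorithm 1** `One_call_extrapolation`

> **Input:** a $\lambda$-curved $\phi$, an exact oracle $\Phi$, and integers $T>k\ge0$.
>
> Set $a_t=\frac{4\lambda}{5\pi}\min\{1,2^{t-1-k}\}$ and $b_t=a_t-\frac38a_{t+1}$.
>
> Set $y_0=\Phi(0)$ and $s_1=0$.
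>
> **For** $t=1,\dots,T$, set $y_t=\Phi(s_t+a_tJy_{t-1})$ and $s_{t+1}=s_t+b_tJy_t$.
>
> **Return** the weighted average $\bar y$ of $y_1,\dots,y_T$ with weights $b_1,\dots,b_{T-1},a_T$.

All weights are positive because $a_{t+1}\le2a_t$. Hence $\bar y\in C$.

**Theorem 4.6.** *Algorithm 1 makes $T+1$ oracle calls, and*
$$\operatorname{gap}(\bar y)\le\frac{2\pi\rho/\lambda+2^{-k}\operatorname{gap}(y_0)}{T-k}.$$

*Proof.* Put
$$p_t=s_t+a_tJy_{t-1},\qquad q_t=s_t+a_tJy_t,\qquad M_t=\langle s_t,y_t\rangle-\phi(y_t),\qquad d_t=D_{p_t}(y_{t-1}).$$
Since $D_{p_t}(y_t)=0$, expansion gives, for $z\in C$,
$$\langle q_t,z\rangle-\phi(z)=M_t+a_t\,\omega(y_t-y_{t-1},z-y_{t-1})-D_{p_t}(z).$$
Apply (3.9) at $s=p_t$ and $x=y_t$, with weights $3/11$ on $y_{t-1}$ and $8/11$ on $z$. Since $\frac{11}8h(\frac3{11})=0.8056\ldots>\frac45$, the area term is at most $D_{p_t}(z)+\frac38d_t$. Hence

$$\phi^*(q_t)\le M_t+\tfrac38d_t.\tag{4.7}$$

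The choice of $b_t$ gives $q_t=\frac58s_{t+1}+\frac38p_{t+1}$. Since $J$ is alternating, we also have
$$d_{t+1}=\langle p_{t+1},y_{t+1}\rangle-\phi(y_{t+1})-M_t.$$
Combining these identities with (4.7), we find
$$\tfrac58M_{t+1}+\tfrac38d_{t+1}=\langle q_t,y_{t+1}\rangle-\phi(y_{t+1})-\tfrac38M_t\le\tfrac58M_t+\tfrac38d_t.$$
So $M_t+\frac35d_t$ is nonincreasing. Initially $M_1\le\rho$. As $y_0$ minimizes $\phi$,
$$d_1=\phi(y_0)-\phi(y_1)+a_1\omega(y_0,y_1)\le a_1\operatorname{gap}(y_0).$$
Using (4.7) once more, we obtain $\phi^*(q_T)\le\rho+\frac35a_1\operatorname{gap}(y_0)$.

Finally, $q_T=BJ\bar y$ with total weight $B\ge(T-k)\lambda/(2\pi)$, and $\frac35a_1\le2^{-k}\lambda/(2\pi)$. The result follows from (4.1). □

**Remark 4.8.** Take $k=\lceil\log_2\max\{1,\operatorname{gap}(y_0)/\epsilon\}\rceil$. Then accuracy $\epsilon$ requires at most $2\pi\rho/(\lambda\epsilon)+k+3$ calls. Under his second-order condition, Sherman's bound has leading term $12\sqrt3\rho/(\lambda\epsilon)$, about $3.3$ times larger. Under $\eta$-area convexity alone, Lemma 2.4(c) gives a leading term below $3.63\rho/(\eta\epsilon)$, compared with $4\rho/(\eta\epsilon)$ in [13, Theorem 3.9].

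4.3. **Equal steps lose the accelerated rate.** Theorem 4.3 shows that a single step with $a=b$ can increase the energy. We now link many such steps into one trajectory. The use of repeated near-ties is in the spirit of the lower bound of Daskalakis and Pan [4] for fictitious play.

**Theorem 4.9.** *Let $0<b\le1$, let $T\ge1$ be an integer, and put $\ell=\log(32/b)$. There are a simplex $C$ of dimension $2T+3$, an alternating $J$, and a $1$-curved $\phi:C\to[-90\ell,0]$ such that (4.2), with $a=b$ and an exact oracle, satisfies*
$$\operatorname{gap}(\bar y_T)\ge\max\Big\{\sqrt{\frac b{8\ell T}},\;T^{-2/3}\Big\}.$$
*The function $\phi$ can be chosen strictly convex and smooth on $\operatorname{ri}C$, with all oracle answers in $\operatorname{ri}C$.*

*Proof.* **The instance.** Put $\alpha=b/(4\ell)$ and $\mu=\alpha/4$. Let $C$ be the convex hull of the standard basis $W_1,\dots,W_{2T+4}$, and write $X_i=W_{2i-1}$ and $Y_i=W_{2i}$. For a set $P$ of vertices, let $z(P)$ be the sum of the corresponding coordinates of $z$.

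Consider the following pairs $(P,Q)$ with weights $c$, omitting vertices whose indices are out of range:

- $(\{W_j,W_{j+1}\},\{W_{j+2},W_{j+3}\})$ with weight $1$, for every integer $j$;
- $(\{Y_i\},\{X_{i+1}\})$ with weight $\alpha$, for every integer $i$.

Summing over these pairs, define
$$\omega(z,z')=\sum c\,\big(z(P)z'(Q)-z(Q)z'(P)\big),\qquad F(z)=\sum c\,\Lambda\big(1-z(P)-z(Q),z(P),z(Q)\big).$$
By Lemma 2.7(a), $-F$ is $1$-curved on $C$, and $F$ vanishes at the vertices. Each vertex belongs to at most five pairs, so (2.8) gives $0\le F\le5/4$. For $d=1,2,3$, the values of $\omega(W_j,W_{j+d})$ are $1,2,1$ respectively, except that $\omega(Y_i,X_{i+1})=1+\alpha$. For $d\ge4$ they vanish.

Set
$$n_1=\lceil44\ell/b\rceil,\qquad E_i=2n_1+2\mu(i-1),\qquad n_i=\lfloor E_i/2\rfloor.$$
Define a linear function $f$ by $f(X_1)=E_1$, $f(Y_1)=n_1-\mu$, $f(X_2)=-1-2\mu$, and, for $i\ge2$,
$$f(Y_i)=E_i-\mu-2-n_{i-1}-n_i,\qquad f(X_{i+1})=E_i-2-2\mu-2n_i.$$
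Apart from $f(X_1)$ and $f(Y_1)$, these values lie in $[-3,0]$. Let $\phi=-F-bf-3$. It is $1$-curved, and $-90\ell<\phi\le0$ because $bE_1\le88\ell+2$ and $\ell\ge\log32$.

**When the oracle returns a vertex.** Call $f(W)+\langle s,W\rangle/b$ the *score* of the vertex $W$ at $s$, and let $K_i=\{X_i,Y_i,X_{i+1}\}$. Suppose the score of $W\in K_i$ exceeds those of the other two members by at least $\mu$ and $1/2$, in either order. Suppose it also exceeds every score outside $K_i$ by at least $n_1/2$. We claim that $W$ is the unique maximizer of $\langle s,\cdot\rangle-\phi$.

For $z\in C$, let $p,q$ be its masses on those two members, respectively, and let $m$ be its mass outside $K_i$. It suffices to prove that
$$F(z)<b(\mu p+q/2+n_1m/2)\quad\text{for }z\ne W.$$
Each pair divides the vertices into three groups: $P$, $Q$ and the rest. We bound its contribution by (2.8).

- The pairs disjoint from $K_i$ contribute at most $5m/4$ in total.
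- Only $(\{Y_i\},\{X_{i+1}\})$ has a member of $K_i$ in each group. Its two groups not containing $W$ have masses at most $p+m$ and $q+m$.
- At most seven other pairs meet $K_i$. For each of them, one group not containing $W$ has mass at most $m$, and the other has mass at most $p+q+m$.

With $\epsilon=b\mu/14$, we obtain
$$F(z)\le\tfrac54m+\alpha\Big(\frac b{16}(p+m)+\ell(q+m)\Big)+7\Big(\epsilon(p+q+m)+m\log\frac2\epsilon\Big).$$
The coefficient of $p$ is $3b\mu/4$, and that of $q$ is $b/4+b\mu/2<b/2$. Since $\log(2/\epsilon)=\log(448\ell/b^2)\le3\ell$, the coefficient of $m$ is less than $22\ell\le bn_1/2$. This proves the claim.

**The trajectory.** For $1\le i\le T+1$ and $0\le k\le n_i+1$, put
$$s(i,k)=bJ\Big(\sum_{j<i}(n_jX_j+Y_j)+kX_i\Big).$$
The scores at $s(i,k)$ are as follows, with the first two rows absent when $i=1$.

| Vertex | Score minus $E_i$ |
|---|---|
| $X_{i-1}$ | $-1-2\mu-2k$ |
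| $Y_{i-1}$ | $-3\mu-(1+\alpha)k$ |
| $X_i$ | $0$ |
| $Y_i$ | $-\mu-(n_i-k)$ |
| $X_{i+1}$ | $-1-2\mu-2(n_i-k)$ |

The last two rows follow directly from the definition of $f$. The first three follow by induction, using $s(i,k)=s(i-1,n_{i-1})+bJ(Y_{i-1}+kX_i)$ and $\alpha=4\mu$.

Every vertex after $X_{i+1}$ has score at most $k\le E_i/2+1$. A vertex $X_j$ or $Y_j$ with $j\le i-2$ had score at most $E_{j+1}-n_{j+1}\le E_i/2+1$ at $s(j+1,n_{j+1})$. Its score has not increased since, because only later vertices have been added. Hence every vertex outside the table trails $X_i$ by at least $E_i/2-1\ge n_1/2$.

The claim now gives $\Phi(s(i,k))=X_i$ for $0\le k\le n_i$. Here we use $K_i$ if $i=1$ or $k\ge n_i/2$, and $K_{i-1}$ otherwise. At $k=n_i+1$, the vertex $Y_i$ leads $X_{i+1}$ by $\mu$ and $X_i$ by $1-\mu$. Thus $\Phi(s(i,n_i+1))=Y_i$.

It follows that (4.2) moves from $s(i,k)$ to $s(i,k+1)$ when $k<n_i$, and from $s(i,n_i)$ to $s(i+1,0)$.

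**The gap.** After $T$ steps the state is some $s(i,k)$ with $k\le n_i$. If $i=1$, then $\bar y_T=X_1$ and its gap is $2$. If $i\ge2$, then
$$\operatorname{gap}(\bar y_T)\ge\omega(\bar y_T,X_i)=\frac{E_i-f(X_i)}T\ge\frac{E_i}T.$$
We have $T\le i(n_i+1)\le iE_i$ and $E_i>\alpha i/2$. Hence $E_i^2>\alpha T/2$ and $E_i^3>n_1\alpha T\ge11T$. In both cases the asserted bounds hold strictly.

**Smoothing.** Add $\zeta\sum_jz_j\log z_j$ to $\phi$, with $\zeta>0$. The result is $1$-curved, strictly convex, and smooth on $\operatorname{ri}C$. Its derivative from a boundary point toward the interior is $-\infty$, so all oracle answers lie in $\operatorname{ri}C$. The perturbation tends uniformly to $0$ as $\zeta\to0$, and all $2T$ maximizers used above were unique. By induction, the perturbed iterates converge to the original ones. For small $\zeta$, the bounds on the range and on the gap therefore persist. □

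**Remark 4.10.** For the smoothed regularizer, $\nabla\phi(\Phi(s))=s$ on directions parallel to $C$. Thus mirror prox and dual extrapolation for the operator $-J$, started at the minimizer of $\phi$, both coincide with (4.2) for $a=b$. The lower bound applies to both methods. On the same instance, Theorem 4.3 gives a gap of $O(\ell/T)$ with Sherman's ratio of steps.

A fixed step $b>1$ is covered by taking the instance for $b=1$ and replacing $J$ by $J/b$. This preserves the iterates and divides the gap by $b$. Choosing $b\in[1/T,1]$ as a function of $T$ does not restore the accelerated rate either, since the ratio of the gap to the range can still be at least $T^{-2/3}/(90\log(32T))$.

All these regularizers are $\kappa$-area-convex by Theorem 3.5. Relative Lipschitzness with constant $1/b$ would give mirror prox a gap of at most $\rho/(bT)$ [2, Proposition 1]. Hence area convexity does not imply relative Lipschitzness with any universal constant.
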